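# Conjugate gradients with indefinite preconditioning from an infeasible starting vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of conjugate gradients with the indefinite constraint preconditioner (PCG) assumes that the starting vector satisfies the constraints. We remove this assumption, in exact arithmetic, for saddle point problems with a positive definite leading block $A$ and a preconditioner with leading block $I$. For every starting vector, the PCG iterate plus its preconditioned residual has a primal error at most $4\theta^2$ times that of a feasibly started run two steps earlier, where $\theta\le\|I-A\|$. This holds at all steps $k\ge2$ that the method carries out, except at most two consecutive ones. The number of exceptions is sharp, and the factor is sharp up to the constant 4. Infeasibility can also cure the known misconvergence of the multipliers. If $A-I$ is definite, then for almost every starting multiplier PCG reaches the solution if and only if the starting vector violates the constraints. Outside the exceptional steps the whole error then obeys a Chebyshev bound, with a constant inversely proportional to the relative violation.

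## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ be symmetric positive definite and let $B\in\mathbb R^{n\times m}$, $m<n$, have full column rank. We study the system $Mt=b$ and the preconditioner $P$, where

$$M=\begin{bmatrix}A&B\\B^T&0\end{bmatrix},\qquad t=\begin{bmatrix}x\\y\end{bmatrix},\qquad b=\begin{bmatrix}f\\g\end{bmatrix},\qquad P=\begin{bmatrix}I&B\\B^T&0\end{bmatrix}.\tag{1.1}$$

Any other positive definite leading block of $P$ reduces to this case by a congruence. A starting vector $t_0=[x_0;y_0]$ is called *feasible* if $B^Tx_0=g$.

From a feasible start, the preconditioned conjugate gradient method (PCG) acts on $x$ as ordinary CG in the null space of $B^T$, although $M$ and $P$ are indefinite [7, 11]. Rozložník and Simoncini [13] identified this iteration with simplified BiCG. They showed that the multipliers $y_k$, and with them the residual, may fail to converge when the unit eigenvalue of $P^{-1}M$ lies outside the interval containing the other eigenvalues. Their remedies are a scaling of $A$ or a final correction. For a general starting residual they give convergence results only for GMRES; see also [10]. The extensions to other short-term recurrences and to regularized systems in [3, 4, 8] likewise begin from a feasible vector.

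We ask what PCG does when the feasibility step is left out. The iterates then leave the set on which the problem is definite, the error is no longer minimized, and both $M$ and $P$ have $m$ negative eigenvalues. To our knowledge no convergence bound is available in this situation. We prove the following, in exact arithmetic.

- For every $A$, $B$ and $t_0$, a correction that costs one vector addition makes the primal iterates quasi-optimal, with a delay of two steps. At most two consecutive steps are exceptional (Theorem 4.2).
- For every infeasible $x_0$, an explicit choice of $y_0$ excludes breakdown before the terminal step. It also makes the uncorrected $x_k$ quasi-optimal from the third step on (Corollary 4.3).
- Under a nondegeneracy condition, the uncorrected $x_k$ and $y_k$ both converge at the CG rate outside the exceptional steps (Theorem 5.2). If $A-I$ is definite, the condition holds exactly for the infeasible starts. Thus, for these badly scaled problems, the misconvergence described in [13] is caused by feasibility itself.

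The closest results outside numerical linear algebra concern Padé approximation. The moment functional of our iteration is a double Geronimus transform of a positive measure (cf. [2]), and it has at most one negative square. Gonchar [6] and Rakhmanov [12] proved convergence of Padé approximants for rational perturbations of Markov functions. Derevyagin and Derkach treated functionals with finitely many negative squares; see [1] and its references. The algebra of Lemma 3.1 below is of a kind familiar in that theory. Those convergence theorems, however, are asymptotic in the degree. We need estimates at finite degree that are uniform in the measure and in the perturbation, and these are supplied by Lemma 4.1.

Section 2 expresses the iteration through two bilinear forms on polynomials, and section 3 deals with breakdown. Section 4 contains the general convergence theorem. The multipliers and simplified QMR are treated in section 5, and sharpness in section 6. Section 7 concludes.

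Vectors of length $n+m$ are split as $z=[z^{(1)};z^{(2)}]$. We write $\|\cdot\|$ for the 2-norm, $\|u\|_A^2=u^TAu$, $B^+=(B^TB)^{-1}B^T$ and $\Pi=BB^+$. The null space of $B^T$ is $\mathcal N(B^T)$. The real polynomials of degree at most $k$ that vanish at zero form the space $V_k$. Finally, $\omega(\lambda)=1-\lambda$.

## 2. The preconditioned iteration

Put $K=P^{-1}M$, $e_k=t-t_k$, $r_k=Me_k$ and $z_k=P^{-1}r_k=Ke_k$. Starting from $p_0=z_0$, PCG computes

$$\rho_k=r_k^Tz_k,\qquad \pi_k=p_k^TMp_k,\qquad t_{k+1}=t_k+\frac{\rho_k}{\pi_k}p_k,\qquad p_{k+1}=z_{k+1}+\frac{\rho_{k+1}}{\rho_k}p_k .$$

Step $k+1$ is *carried out* if the preceding steps are and $\rho_k\pi_k\neq0$. The initial violation of the constraints is denoted by

$$c=g-B^Tx_0=B^Te_0^{(1)}.$$

Let $H$ be the restriction of $(I-\Pi)A$ to $\mathcal N(B^T)$. It is symmetric positive definite. Let $\kappa$ be its condition number, and let

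$$\theta=\max|1-\lambda|,\qquad \eta=\min|1-\lambda|,$$

where $\lambda$ runs over the eigenvalues of $H$. Then $\theta\le\|I-A\|$.

From $I-K=P^{-1}(P-M)$ we obtain

$$(I-K)\begin{bmatrix}u\\w\end{bmatrix}=\begin{bmatrix}(I-\Pi)(I-A)u\\ B^+(I-A)u\end{bmatrix}.\tag{2.1}$$

Hence the range of $I-K$ lies in $\mathcal F=\{[u;w]:B^Tu=0\}$. On $\mathcal F$, the matrix $K$ acts on the first block as $H$, and the quadratic forms of $M$ and $P$ equal $\|u\|_A^2$ and $\|u\|^2$.

We define the *corrected iterate*

$$\hat t_k=[\hat x_k;\hat y_k]=t_k+z_k .$$

It is only an output and is not fed back into the recurrence. Its error is $(I-K)e_k\in\mathcal F$, so it is feasible. In particular, $\hat t_0$ is the result of the usual feasibility step. Put $v=x-\hat x_0$. If $e_k=\phi(K)e_0$ for a polynomial $\phi$, then

$$x-\hat x_k=\phi(H)v.\tag{2.2}$$

Let $N\le n-m$ be the dimension of $\mathrm{span}\{v,Hv,H^2v,\dots\}$. By (2.1), neither $v$ nor $N$ depends on $y_0$.

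For polynomials $\phi,\psi$ set

$$[\phi,\psi]=(\phi(K)e_0)^TM\,\psi(K)e_0,\qquad \langle\phi,\psi\rangle=[\omega\phi,\omega\psi]=(\phi(H)v)^TA\,\psi(H)v .$$

Since $MK$ is symmetric, both forms depend only on the product $\phi\psi$. The second form is positive semidefinite, and it is definite on $V_N$. Its seminorm $|\phi|=\langle\phi,\phi\rangle^{1/2}$ satisfies

$$|\omega\phi|\le\theta|\phi|.\tag{2.3}$$

The symbol $\perp$ always refers to $\langle\cdot,\cdot\rangle$. We also use $[\cdot,\cdot]_P$, defined as $[\cdot,\cdot]$ with $P$ in place of $M$.

If $[\cdot,\cdot]$ is nondegenerate on $V_k$, there is a unique *Galerkin polynomial* $\phi_k$ with

$$\phi_k\in1+V_k,\qquad[\phi_k,\psi]=0\quad\text{for all }\psi\in V_k.\tag{2.4}$$

We recall the standard properties of the Lanczos process (see, e.g., [9]). The first $k$ steps are carried out if and only if $[\cdot,\cdot]$ and $[\cdot,\cdot]_P$ are nondegenerate on each of $V_1,\dots,V_k$. In that case $e_k=\phi_k(K)e_0$, the vectors $z_j$ are $P$-orthogonal, and the vectors $p_j$ are $M$-orthogonal. Moreover, the determinant of $[\cdot,\cdot]$ on $V_k$ has the sign of $\pi_0\cdots\pi_{k-1}$. If a breakdown has occurred earlier, we still define $t_k$ by $e_k=\phi_k(K)e_0$ whenever (2.4) has a unique solution.

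Our reference is PCG started from the feasible vector $\hat t_0$. For $0\le j\le N$, its error polynomial $\psi_j$ is determined by $\psi_j\in1+V_j$ and $\psi_j\perp V_j$. The $A$-norm of its primal error is (cf. [13, Proposition 8.1])

$$E_j=|\psi_j|=\min_{\psi\in1+V_j}\|\psi(H)v\|_A\le2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j\|v\|_A.\tag{2.5}$$

Taking $\psi=\psi_{j-1}$ and $\psi=\omega\psi_{j-1}$ gives

$$E_j\le\min\{1,\theta\}\,E_{j-1}.\tag{2.6}$$

Since $\psi_N(H)v=0$, formula (2.1) shows that $(I-K)^2\psi_N(K)e_0=0$. Thus $\omega^2\psi_N$ solves (2.4) for $k=N+2$. If step $N+2$ is carried out, it therefore gives the exact solution. We call it the terminal step, and it remains to study $k\le N+1$.

## 3. Breakdown

Let $d_1,\dots,d_N$ be orthonormal for $\langle\cdot,\cdot\rangle$, with $d_i\in V_i$. Writing $\lambda$ also for the identity polynomial, put

$$\ell(\phi)=[\lambda,\omega\phi],\qquad\mu_i=\ell(d_i).$$

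For $1\le k\le N+1$ define

$$h_k=\lambda-\omega\sum_{i<k}\mu_id_i,\qquad s_k=[\lambda,\lambda]-\sum_{i<k}\mu_i^2.\tag{3.1}$$

The sequence $s_k$ is nonincreasing and starts at $s_1=\pi_0$. It carries all the indefiniteness of the problem.

**LEMMA 3.1.** *Let $1\le k\le N+1$. The polynomials $\omega d_1,\dots,\omega d_{k-1},h_k$ are a basis of $V_k$, in which $[\cdot,\cdot]$ has the matrix $\mathrm{diag}(1,\dots,1,s_k)$. In particular,*

$$s_k=\min\{[\phi,\phi]:\ \phi\in V_k,\ \phi(1)=1\}.\tag{3.2}$$

*Problem (2.4) has a unique solution if and only if $s_k\ne0$, and then*

$$\phi_k=\omega\psi_{k-1}+\tau_kh_k,\qquad\tau_k=\phi_k(1)=-\frac{\ell(\psi_{k-1})}{s_k}.\tag{3.3}$$

*Proof.* The polynomials $\omega d_i$, $i<k$, span the elements of $V_k$ that vanish at one, while $h_k(1)=1$. For $i,j<k$ we have $[\omega d_i,\omega d_j]=\langle d_i,d_j\rangle$ and $[h_k,\omega d_i]=\mu_i-\mu_i=0$. Consequently $[h_k,h_k]=[h_k,\lambda]=s_k$. This proves everything but (3.3).

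The right-hand side of (3.3) belongs to $1+V_k$. Its product with $\omega d_i$ is $\langle\psi_{k-1},d_i\rangle=0$, and its product with $\lambda$ is $\ell(\psi_{k-1})+\tau_ks_k=0$. These test polynomials span $V_k$. □

We shall need the effect of replacing $y_0$ by $y_0+w$. By (2.1), $K[0;w]=[0;w]$. Also $\phi(K)e_0-\phi(1)e_0\in\mathcal F$, so that $[0;w]^TM\phi(K)e_0=\phi(1)\,w^Tc$. Hence

$$[\phi,\psi]\quad\text{is replaced by}\quad[\phi,\psi]-2(w^Tc)\,\phi(1)\psi(1),\tag{3.4}$$

and the same holds for $[\cdot,\cdot]_P$. Every $s_k$ is shifted by $-2w^Tc$, whereas $\ell$, $h_k$, $\psi_j$ and $E_j$ are unchanged.

**PROPOSITION 3.2.** *In any run of PCG, at most one $\pi_j$ and at most one $\rho_j$ is negative. If $x_0$ is fixed and $c\neq0$, then the first $N+1$ steps are carried out for all but finitely many values of $c^Ty_0$.*

*Proof.* All $p_j$ and $z_j$ lie in $\mathcal F+\mathrm{span}\{e_0\}$. Every plane in this space contains a nonzero vector of $\mathcal F$, so neither $M$ nor $P$ is negative definite on such a plane. The first claim now follows from the orthogonality relations.

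For $k\le N+1$, both $[\cdot,\cdot]$ and $[\cdot,\cdot]_P$ are positive definite on $\omega V_{k-1}$. By (3.4), their determinants on $V_k=\omega V_{k-1}\oplus\mathrm{span}\{\lambda\}$ are nonconstant affine functions of $c^Ty_0$. □

## 4. Convergence for an arbitrary starting vector

By (3.3), the error may be large when $s_k$ is close to zero, and $s_k$ may remain close to zero for many steps. The next lemma shows that whenever $s_k$ moves slowly, the other two factors in $\tau_kh_k$ are correspondingly small. For $1\le j\le N-1$ put

$$\sigma_j=(s_j-s_{j+2})^{1/2}=(\mu_j^2+\mu_{j+1}^2)^{1/2}.$$

**LEMMA 4.1.** *For $1\le j\le N-1$ we have $\sigma_j>0$ and*

$$|h_j|^2+|h_{j+2}|^2\le\theta^2\sigma_j^2,\tag{4.1}$$

$$|\ell(\psi_{j+1})|\le\sigma_j\,\theta E_j,\qquad|\ell(\psi_{j-1})|\le\sigma_j\,(E_{j-1}^2+\theta^2E_j^2)^{1/2}.\tag{4.2}$$

*Proof.* Since $\omega^2h_j\in\omega V_{j+1}$, Lemma 3.1 gives $\langle h_{j+2},h_j\rangle=[h_{j+2},\omega^2h_j]=0$. Therefore, by (2.3),

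$$|h_j|^2+|h_{j+2}|^2=|h_j-h_{j+2}|^2=|\omega(\mu_jd_j+\mu_{j+1}d_{j+1})|^2\le\theta^2\sigma_j^2 .$$

As $h_j$ is a nonzero element of $V_N$, we have $|h_j|>0$, and hence $\sigma_j>0$.

Now consider $q_\pm=\psi_{j\pm1}-\omega\psi_j\in V_{j+1}$. For $\phi\in V_{j-1}$ we have $\langle\psi_{j\pm1},\phi\rangle=0$ and $\langle\omega\psi_j,\phi\rangle=\langle\psi_j,\omega\phi\rangle=0$. Thus

$$q_\pm\in\mathrm{span}\{d_j,d_{j+1}\}.\tag{4.3}$$

Furthermore, $\ell(\omega\psi_j)=\langle\lambda,\psi_j\rangle=0$. The Cauchy–Schwarz inequality gives

$$|\ell(\psi_{j\pm1})|=|\ell(q_\pm)|\le\sigma_j|q_\pm|.$$

From $\psi_{j+1}\perp q_+$ we get $|q_+|\le|\omega\psi_j|\le\theta E_j$. From $\omega\psi_{j-1}-\psi_j\in V_j$ we get

$$\langle\psi_{j-1},\omega\psi_j\rangle=\langle\omega\psi_{j-1},\psi_j\rangle=E_j^2\ge0,$$

so that $|q_-|^2\le E_{j-1}^2+\theta^2E_j^2$. □

We call a step $k\in\{2,\dots,N+1\}$ *ordinary* if

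$$|s_k|\ge\tfrac12\sigma_j^2\quad\text{for some } j\in\{k-2,k\}\text{ with }1\le j\le N-1.\tag{4.4}$$

The other steps in this range are *exceptional*.

**THEOREM 4.2.** *For any system (1.1) and any starting vector, there are at most two exceptional steps, and if there are two they are consecutive. At every ordinary step the iterate $t_k$ is well defined, and*

$$\|x-\hat x_k\|_A\le4\theta^2E_{k-2}\le8\theta^2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{k-2}\|x-\hat x_0\|_A,\tag{4.5}$$

$$|\tau_k|\le2\theta\,|s_k|^{-1/2}E_{k-2}.\tag{4.6}$$

*Proof.* Suppose that $k$ and $k'\ge k+2$ are both exceptional. The indices $k$ and $k'-2$ lie between $1$ and $N-1$, so the failure of (4.4) gives

$$s_k-s_{k'}\le|s_k|+|s_{k'}|<\tfrac12(\sigma_k^2+\sigma_{k'-2}^2).$$

Monotonicity, on the other hand, gives $s_k-s_{k'}\ge\max\{\sigma_k^2,\sigma_{k'-2}^2\}$. This contradiction proves the first statement.

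Let $k$ be ordinary, and let $\sigma=\sigma_j$ be as in (4.4). Then $s_k\ne0$, because $\sigma>0$. For either value of $j$, Lemma 4.1 and (2.6) yield

$$|h_k|\le\theta\sigma,\qquad|\ell(\psi_{k-1})|\le\sqrt2\,\sigma\theta E_{k-2}.$$

Since $\sigma^2\le2|s_k|$, the second inequality and (3.3) give (4.6). Both inequalities together give

$$|\phi_k|\le\theta E_{k-1}+\frac{\sqrt2\,\sigma^2\theta^2E_{k-2}}{|s_k|}\le(1+2\sqrt2)\,\theta^2E_{k-2}.$$

Now (4.5) follows from (2.2) and (2.5). □

The factor $4\theta^2$ does not depend on the number of constraints, on the size of $c$, or on $y_0$. The unit eigenvalue may lie inside or outside the spectral interval of $H$, and if $\|A\|\le2$ the factor is at most 4. The comparison is with the actual CG error $E_{k-2}$, so any superlinear convergence of the feasible run is inherited.

If $s_{k-2}\le0$, then $|s_k|\ge\sigma_{k-2}^2$ and step $k$ is ordinary. Thus, once PCG has met its single direction of negative curvature, say $\pi_{i-1}<0$, no step $k\ge i+2$ is exceptional. We can arrange for this to happen at the start.

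**COROLLARY 4.3.** *Let $c\ne0$, and suppose that*

$$c^Tz_0^{(2)}\le-\max\{\|z_0^{(1)}\|^2,\ \|z_0^{(1)}\|_A^2\}.\tag{4.7}$$

*Then the first $N+1$ steps are carried out, all steps $3\le k\le N+1$ are ordinary, and for these steps*

$$\|x-x_k\|_A\le4\theta E_{k-2}.$$

*Condition (4.7) can always be enforced by adding a multiple of $c$ to $y_0$.*

*Proof.* We have $B^Tz_0^{(1)}=c$, so $z_0^{(1)}\ne0$ and

$$\rho_0=\|z_0^{(1)}\|^2+2c^Tz_0^{(2)}<0,\qquad s_1=\pi_0=\|z_0^{(1)}\|_A^2+2c^Tz_0^{(2)}\le-\|z_0^{(1)}\|_A^2<0.$$

For $k\le N+1$, the forms $[\cdot,\cdot]$ and $[\cdot,\cdot]_P$ are thus negative at $\lambda$ and positive definite on the hyperplane $\omega V_{k-1}$ of $V_k$. Hence they are nondegenerate on $V_k$. All $s_k$ are negative, so the steps $k\ge3$ are ordinary.

By (3.1) and (3.3),

$$x-x_k=\psi_{k-1}(H)v+\tau_k\Big(z_0^{(1)}-\sum_{i<k}\mu_id_i(H)v\Big).$$

The vector in parentheses has $A$-norm at most $|s_1|^{1/2}+(s_1-s_k)^{1/2}\le(2|s_k|)^{1/2}$. With (2.6) and (4.6) we obtain $\|x-x_k\|_A\le(1+2\sqrt2)\theta E_{k-2}$.

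Finally, replacing $y_0$ by $y_0+\xi c$ leaves $z_0^{(1)}$ unchanged and lowers $c^Tz_0^{(2)}$ by $\xi\|c\|^2$. □

## 5. Convergence of the multipliers

We now turn to the whole uncorrected vector $t_k$. Throughout this section we assume $\eta>0$, that is, one is not an eigenvalue of $H$. Put

$$a=(I-H)^{-1}v,\qquad u=e_0^{(1)}-a,\qquad\gamma=u^T(I-A)u .$$

By (2.1), $u$ is the unique solution of $B^Tu=c$, $(I-\Pi)(I-A)u=0$. Hence $\gamma$ is a quadratic form in $c$. If $I-A$ is nonsingular, then

$$\gamma=c^T\big(B^T(I-A)^{-1}B\big)^{-1}c,$$

which is nonzero for almost every $x_0$. We denote by $\delta=\|\Pi e_0^{(1)}\|=\|\Pi u\|$ the distance from $x_0$ to the set of vectors that satisfy the constraints.

For $a'\in\mathcal N(B^T)$ define $Ja'=[a';\,B^+(I-A)(I-H)^{-1}a']$. Formula (2.1) gives $KJ=JH$. Write

$$\tilde e=e_0-Ja=[u;w],\qquad\bar e=(I-K)\tilde e=[0;\,B^+(I-A)u].$$

Then $(I-K)\bar e=0$, and for every polynomial $\phi$,

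$$\phi(K)e_0=J\phi(H)a+\phi(1)\tilde e-\phi'(1)\bar e.\tag{5.1}$$

The range of $J$ lies in the range of $(I-K)^2$, so it is $M$-orthogonal to $\tilde e$ and $\bar e$. Moreover, $\bar e^TM\bar e=0$ and $\tilde e^TM\bar e=u^T\Pi(I-A)u=\gamma$. With $\zeta=\tilde e^TM\tilde e=u^TAu+2u^TBw$, we conclude that

$$[\phi,\psi]=(\phi(H)a)^TA\,\psi(H)a+\zeta\,\phi(1)\psi(1)-\gamma\,(\phi\psi)'(1).\tag{5.2}$$

For a feasible start, $\zeta=\gamma=0$. The Galerkin condition then places no restriction on $\phi_k(1)$, which is the source of the misconvergence found in [13]. When $\gamma\ne0$ it controls both $\phi_k(1)$ and $\phi_k'(1)$, as we show next.

**LEMMA 5.1.** *If $\eta>0$, then $\sigma_j^2\ge2\eta|\gamma|/\theta^2$ for $1\le j\le N-1$.*

*Proof.* Let

$$\chi(\lambda)=1+\mathrm{sign}(\gamma)\,\frac{\eta(\lambda-1)}{\theta^2}-\frac{(\lambda-1)^2}{\theta^2}.$$

For $\eta\le|\lambda-1|\le\theta$ we have $-1\le\chi(\lambda)\le1$. The polynomial $\chi h_j$ lies in $V_{j+2}$ and equals one at $\lambda=1$. Its derivative there is $h_j'(1)+\mathrm{sign}(\gamma)\eta/\theta^2$. By (3.2) and (5.2),

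$$s_{j+2}\le[\chi h_j,\chi h_j]\le[h_j,h_j]-2\eta|\gamma|/\theta^2=s_j-2\eta|\gamma|/\theta^2 .\qquad\square$$

We measure the whole error in the norm $\|e\|_*=\|e^{(1)}\|+\|Be^{(2)}\|$.

**THEOREM 5.2.** *Assume $\eta>0$ and $\gamma\ne0$, and put $\nu=|\gamma|/\|u\|^2$. At every ordinary step,*

$$\|x-x_k\|_A\le\theta^2\left(\frac4\eta+2\sqrt{\frac{\|A\|}{\eta\nu}}\right)E_{k-2},\tag{5.3}$$

$$\|t-t_k\|_*\le C_0\,\frac{\|e_0\|_*}{\delta}\,E_{k-2},\tag{5.4}$$

*where $C_0$ is bounded by a fixed polynomial in $\|A\|$, $\|A^{-1}\|$, $1/\eta$ and $1/\nu$.*

*If $A-I$ is positive or negative definite, the assumptions hold for every infeasible start. In that case $\eta$ and $\nu$ are at least the distance from one to the spectrum of $A$.*

*Proof.* By (4.4) and Lemma 5.1, $|s_k|\ge\eta|\gamma|/\theta^2$. Theorem 4.2 therefore gives

$$\|\phi_k(H)a\|_A\le\frac{4\theta^2}{\eta}E_{k-2},\qquad|\tau_k|\le\frac{2\theta^2}{\sqrt{\eta\nu}\,\|u\|}E_{k-2}.\tag{5.5}$$

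The first block of (5.1) reads $x-x_k=\phi_k(H)a+\tau_ku$, and (5.3) follows.

Write $\lesssim$ for an inequality up to a factor of the kind allowed for $C_0$. The definitions give $\|Ja'\|_*\lesssim\|a'\|$ and

$$\|a\|\lesssim\|e_0\|_*,\qquad\|\tilde e\|_*\lesssim\|e_0\|_*,\qquad\|\bar e\|_*\lesssim\|u\|,\qquad|\zeta|+|\gamma|\lesssim\|u\|\,\|e_0\|_*.$$

By (5.2), the Galerkin equation $[\phi_k,\lambda]=0$ is

$$\gamma\,\phi_k'(1)=(\phi_k(H)a)^TAHa+(\zeta-\gamma)\tau_k .$$

With (5.5), this gives $|\phi_k'(1)|\lesssim E_{k-2}\|e_0\|_*/\|u\|^2$. Substituting into (5.1), we obtain

$$\|e_k\|_*\lesssim\left(1+\frac{\|e_0\|_*}{\|u\|}\right)E_{k-2}.$$

Since $\delta\le\|u\|$ and $\delta\le\|e_0\|_*$, this proves (5.4).

For the last statement, note that $c\neq0$ implies $u\ne0$. Both $\eta$ and $\nu$ are then absolute values of Rayleigh quotients of $I-A$. □

For definite $A-I$, the bound (5.3) is uniform as $\delta\to0$. By (2.5), the factor $\|e_0\|_*/\delta$ in (5.4) costs only about $\frac12\sqrt\kappa\,\log(\|e_0\|_*/\delta)$ additional steps. The two badly scaled model problems of [13, section 9] are of this type, since their leading blocks have spectra in $(2,6)$ and $(0.02,0.06)$.

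Residual smoothing removes the exceptional steps. The simplified QMR method [5] has the residuals (see [14])

$$r_k^{\rm QMR}=\Big(\sum_{j\le k}\|r_j\|^{-2}\Big)^{-1}\sum_{j\le k}\|r_j\|^{-2}r_j .$$

**COROLLARY 5.3.** *Under the assumptions of Theorem 5.2, if $4\le k\le N+1$ and the first $k$ steps are carried out, then*

$$\|r_k^{\rm QMR}\|\le C_0\,(1+\|A\|+\|B\|)\,\sqrt{k+1}\;\frac{\|e_0\|_*}{\delta}\,E_{k-4}.$$

*Proof.* The Cauchy–Schwarz inequality gives $\|r_k^{\rm QMR}\|\le\sqrt{k+1}\,\min_{j\le k}\|r_j\|$. Also $\|r_j\|\le(1+\|A\|+\|B\|)\|e_j\|_*$. One of the steps $k-2$ and $k$ is ordinary, and (5.4) applies to it. □

The condition $\gamma\neq0$ cannot be dropped.

**PROPOSITION 5.4.** *Assume that one is an eigenvalue neither of $A$ nor of $H$, and fix $x_0$. For almost every $y_0$ the following holds. If $\gamma\ne0$, PCG carries out $N+2$ steps and $t_{N+2}=t$. If $\gamma=0$, PCG breaks down with a nonzero residual.*

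*In particular, if $A-I$ is definite, then for almost every $y_0$ PCG reaches the solution if and only if $B^Tx_0\ne g$.*

*Proof.* By (5.1) and Hermite interpolation, the full Krylov space of $K$ and $e_0$ is

$$\mathcal K=J\,\mathrm{span}\{a,Ha,\dots\}\oplus\mathrm{span}\{\tilde e,\bar e\},$$

and the first summand has dimension $N$. Let $D=\dim\mathcal K$. Then $e_k\ne0$ for $k<D$. Since $K$ is nonsingular, $\phi\mapsto\phi(K)e_0$ maps $V_D$ bijectively onto $\mathcal K$.

If $c\neq0$, then $(I-A)u$ is a nonzero vector in the range of $B$. Hence $\bar e\ne0$ and $D=N+2$. If $c=0$, then $\bar e=0$ and $\tilde e=[0;w]$. In this case $w\ne0$ for all $y_0$ but one, and then $D=N+1$.

Let $\gamma=0$. The nonzero vector $\bar e$, or $\tilde e$ when $c=0$, is $M$-orthogonal to $\mathcal K$. Thus step $D$ cannot be carried out.

Let $\gamma\ne0$. By Proposition 3.2, the first $N+1$ steps are carried out for almost every $y_0$. The two summands of $\mathcal K$ are $M$-orthogonal. The form of $M$ is positive definite on the first and has determinant $-\gamma^2$ on the second, so it is nondegenerate on $\mathcal K$. The same holds for $P=MK^{-1}$, because $K\mathcal K=\mathcal K$. Hence the terminal step is carried out. □

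## 6. Sharpness of the bounds

Take $m=1$, let $B$ be the last coordinate vector, and let $A=\mathrm{diag}(H,d)$. Here $d>0$, and $H$ is diagonal with $N\ge3$ distinct positive entries, all on the same side of one. Fix nonzero values for the first $N$ components of $e_0$. This fixes $v$, $a$, $d_i$, $\psi_j$ and $E_j$. In (5.2), $\gamma=(1-d)c^2$ takes any real value for suitable $d$ and $c\neq0$. Then $\zeta$ takes any real value for a suitable $y_0$.

**PROPOSITION 6.1.** *In this family of problems the following statements hold.*

*(i) For each $2\le k\le N-1$, the errors $\|x-\hat x_k\|_A$ and $\|x-\hat x_{k+1}\|_A$ can both be made arbitrarily large, in a run whose first $N+1$ steps are carried out.*

*(ii) If $|\gamma|\to\infty$ with $\zeta$ bounded, then $\liminf\|x-\hat x_k\|_A\ge\eta^2E_{k-2}$ for all $2\le k\le N+1$.*

*Proof.* (i) By (5.2), $\mu_k$ equals a fixed number plus $\gamma d_k(1)$. The polynomial $d_k/\lambda$ is an orthogonal polynomial for a positive measure on the spectrum of $H$. Its zeros lie in the spectral interval of $H$, so $d_k(1)\ne0$.

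Choose $\gamma$ such that $\mu_k=0$. Then $s_{k+1}=s_k$ and $h_{k+1}=h_k$. Since $\psi_k-\psi_{k-1}$ is a multiple of $d_k$, we also have $\ell(\psi_k)=\ell(\psi_{k-1})$.

This common value is nonzero. Indeed, the CG polynomial $\psi_k$ has exact degree $k$, so $q_-=\psi_{k-1}-\omega\psi_k$ has exact degree $k+1$. By (4.3), $\ell(\psi_{k-1})=\ell(q_-)$ is a nonzero multiple of $\mu_{k+1}$, and $|\mu_{k+1}|=\sigma_k>0$.

Now vary $y_0$ so that $s_k\to0$, avoiding the finitely many values in Proposition 3.2. Since $|h_k|>0$, formula (3.3) shows that $|\phi_k|$ and $|\phi_{k+1}|$ tend to infinity.

(ii) Write $\phi_k=\omega^2\psi+q$ with $\psi\in1+V_{k-2}$ and $q\in V_2$. With respect to the splitting $V_k=\omega^2V_{k-2}\oplus V_2$, the equations (2.4) for $\phi_k-\omega^2$ have a fixed right-hand side and the matrix

$$\begin{bmatrix}G_1&G_2\\G_2^T&G_3-\gamma G_4\end{bmatrix}.$$

Here $G_1$, $G_2$ and $G_4$ are fixed, $G_3$ is bounded, and $G_1$ is positive definite. The block $G_4$ represents the form $(\phi\psi)'(1)$ on $V_2$ and is nonsingular. Block elimination shows that $q\to0$. The claim follows from $|\phi_k|\ge\eta^2|\psi|-|q|\ge\eta^2E_{k-2}-|q|$. □

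By (i), no constant in place of 4 makes (4.5) true with only one exceptional step. The ratio $\eta/\theta$ tends to one when $H$ is scaled towards zero, which leaves $\kappa$ unchanged. It also tends to one when the spectrum of $H$ clusters at a point other than one. By (ii), the constant 4 therefore cannot be replaced by a number below 1.

The factor $\|e_0\|_*/\delta$ in (5.4) is also needed. For $m\ge2$, add to $y_0$ a vector $w$ orthogonal to $c$. By (3.4) this changes none of $\phi_k$, $E_j$, $\delta$ and $\nu$, but it adds $\tau_kw$ to $y_k$. Whenever $\tau_k\ne0$, the error then grows linearly with $\|e_0\|_*/\delta$.

## 7. Conclusions

In exact arithmetic, PCG with the constraint preconditioner does not need a feasible start. The indefiniteness of the problem enters through one monotone scalar sequence, and it can spoil the corrected primal iterate at no more than two consecutive steps. A violated constraint also makes the unit eigenvalue visible to the Galerkin condition. If $\eta>0$ and $\gamma\ne0$, this forces the multipliers to converge at the CG rate outside those two steps, with no scaling or correction.

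Theorem 4.2 extends to the regularized system mentioned at the end of [13]. There the zero blocks of $M$ and $P$ are replaced by $-C$, with $C$ symmetric positive semidefinite and $C+B^TB$ positive definite. The range of $I-K$ then lies in $\{[u;w]:B^Tu=Cw\}$. On this space the forms of $M$ and $P$ are $\|u\|_A^2+w^TCw$ and $\|u\|^2+w^TCw$. Modulo their common null space, $K$ is self-adjoint for both, with eigenvalues in the smallest interval containing one and the spectrum of $A$. Hence $\langle\phi,\psi\rangle=[\omega\phi,\omega\psi]$ is again positive semidefinite, and (2.3) holds with $\theta=\|I-A\|$. With $N$ the largest index for which this form is definite on $V_N$, Lemmas 3.1 and 4.1 use nothing else. At every ordinary step we obtain $\|t-\hat t_k\|_M\le4\|I-A\|^2E_{k-2}$, where $E_j$ is now the $M$-seminorm of the error of the run started from $\hat t_0$.

We have not analyzed rounding errors. A large iterate at an exceptional step, or a very small $\delta$, may limit the attainable accuracy through the mechanism described in [13, section 10]. Whether a start satisfying (4.7) is reliable in finite precision remains open.
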